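# Private Top-k Selection with Gumbel Noise: Exact Privacy Guarantees without Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel peeling algorithm selects $k$ of $m$ queries and releases each selected index together with the noisy value that won its round. Its known privacy guarantee requires consistent queries, which all move in the same direction between neighboring databases, and it charges separately for the values and the indices. We determine the exact worst-case privacy curve of this algorithm for arbitrary queries of bounded sensitivity, at every $k$, noise scale and $\varepsilon\ge0$. The curve is a one-parameter maximum of explicit binomial–gamma sums. Above an explicit small threshold on $\varepsilon$, it equals the curve of $k$ plain Gumbel mechanisms, so both the consistency assumption and the charge for the indices can be removed. For consistent queries this equality holds at every $\varepsilon\ge 0$. The guarantees extend to the oneshot algorithm and to minimum-weight bases of matroids.

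## 1 Introduction

Many analyses under differential privacy (DP) (Dwork et al., 2006) need the $k$ smallest of $m$ sensitive query values and their indices. The usual approach spends part of the privacy budget on selecting the indices and the rest on measuring their values with fresh noise.

Anonymous (n.d.) proposed to add Gumbel noise and release the winning noisy value itself. Their Theorem 4 states that, for consistent queries, $k$ rounds of this procedure are

$$\big(\varepsilon_1+\varepsilon_2,\ \delta_k(\varepsilon_1)+\delta_k^{\rm EM}(\varepsilon_2)\big)\text{-DP}.\tag{1}$$

Here $\delta_k$ is the privacy curve of $k$ Gumbel mechanisms, and $\delta_k^{\rm EM}$ is that of $k$ non-adaptive exponential mechanisms (EMs). They list the consistency assumption and the oneshot algorithm among the remaining problems. We resolve both and replace (1) by the exact curve.

### 1.1 Related Works

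Durfee & Rogers (2019) showed that a single draw of Gumbel noise gives the same ranked indices as peeling with the EM. Pagh et al. (2025) used a similar equivalence for spanning trees. Dong et al. (2020) computed $\delta_k^{\rm EM}$ and proved that adaptive composition of EMs can cost strictly more. These results concern indices only.

To report values as well, Qiao et al. (2021) follow oneshot Laplace selection with fresh Laplace noise, and Kuang et al. (2026) follow Gumbel selection with fresh Gaussian noise. Ding et al. (2019) showed that the gaps between the top noisy values are free under pure DP. Gaps are invariant under a common shift of the queries, whereas the values studied here are not.

The closest work is Anonymous (n.d.), from which we take the algorithm, the curve $\delta_k$, and Gumbel differential privacy, a family within $f$-DP (Dong et al., 2022). Their derivation of (1) applies the non-adaptive EM bound, although each round of peeling depends on the earlier selections. Our proofs do not use that step, and Theorem 2 below implies (1).

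### 1.2 Contributions

Let $\mu$ be the sensitivity divided by the noise scale.

- For arbitrary queries, we find the exact worst-case privacy curve $\delta_k^*$ of the peeling and oneshot algorithms (Theorem 3). This is the main result.
- We prove that $\delta_k^*(\varepsilon)=\delta_k(\varepsilon)$ above a threshold of about $k\mu^2/2+10\mu$ for small $\mu$ (Theorem 1). In this range (1) holds without consistency, and with $\varepsilon_2$ and $\delta_k^{\rm EM}$ deleted.
- For consistent queries, the exact curve is $\delta_k$ everywhere (Theorem 2). The guarantees extend to every matroid of rank $k$ (Corollary 2).

**Notations:** Throughout, $\mu>0$, $a=e^{-\mu}$, $b=e^{\mu}$, $q=1-p$ and $\beta_{k,n}(p)=\binom knp^nq^{k-n}$. The variable $G_l$ is gamma distributed with shape $l$ and rate 1, and $\bar F_l(t)=P(G_l>t)$. The law $\mathrm{Gum}(c,\gamma)$ has survival function $\exp(-e^{(x-c)/\gamma})$. Random variables that are added together are independent.

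**Mathematical details:** All proofs are in the appendices.

## 2 Gumbel Differential Privacy

For laws $Q\ll P$, let

$$H_\varepsilon(Q\|P)=\sup_E\{Q(E)-e^\varepsilon P(E)\}=\mathbb E_P(dQ/dP-e^\varepsilon)_+ .$$

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $H_\varepsilon(\mathcal M(\mathcal D')\|\mathcal M(\mathcal D))\le\delta$ for all neighboring $\mathcal D,\mathcal D'$. The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. Post-processing cannot increase $H_\varepsilon$ or decrease $T$.

### 2.1 $(k,\mu)$-Gumbel Differential Privacy

**Definition 1** (Anonymous, n.d.). *Let $P=\mathrm{Gum}(0,1)^k$ and $Q=\mathrm{Gum}(\mu,1)^k$. A mechanism is $(k,\mu)$-GumDP if its trade-off function on every neighboring pair is at least the greatest convex minorant of $\min\{T(P,Q),T(Q,P)\}$.*

The curve in (1) is

$$\delta_k(\varepsilon)=H_\varepsilon(Q\|P)=\bar F_k(at)-e^\varepsilon\bar F_k(t),\qquad t=\frac{k\mu+\varepsilon}{1-a}.\tag{2}$$

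### 2.2 The Two-Sided Gumbel Curve

Without consistency, some queries rise while others fall. To model this, consider $k$ independent races between a slow exponential clock of rate $qe^{-s}$ and a fast one of rate $pe^{s}$. Let $P_{p,s}$ be the law of the winners and the winning times. If $N$ counts the fast wins and $G$ is the sum of the winning times, then

$$\frac{dP_{p,s}}{dP_{p,0}}=\exp\{s(2N-k)+(1-qe^{-s}-pe^s)G\}.\tag{3}$$

Under $P_{p,0}$, the variables $N\sim\mathrm{Bin}(k,p)$ and $G\sim G_k$ are independent.

**Definition 2.** *With $r=qa+pb$, define*

$$\delta_{k,p}(\varepsilon)=H_\varepsilon(P_{p,\mu}\|P_{p,0})=\sum_{n=0}^k\beta_{k,n}(p)\,\mathbb E\big(e^{\mu(2n-k)+(1-r)G_k}-e^\varepsilon\big)_+,\tag{4}$$

$$\delta_k^*(\varepsilon)=\max_{0\le p\le1}\delta_{k,p}(\varepsilon).$$

For $r<1$, the $n$th expectation in (4) equals

$$e^{\mu(2n-k)}r^{-k}\bar F_k(rt_n)-e^\varepsilon\bar F_k(t_n),\qquad t_n=\Big(\frac{\varepsilon-\mu(2n-k)}{1-r}\Big)_+ .$$

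For $r>1$, replace $\bar F_k$ by $1-\bar F_k$. Since $\delta_{k,0}=\delta_k$, we always have $\delta_k^*\ge\delta_k$.

**Theorem 1.** *Let $k\ge1$ and $\mu>0$.*

*(i) If $\varepsilon\ge(k+10)(e^\mu-1)-k\mu$, then $\delta_k^*(\varepsilon)=\delta_k(\varepsilon)$.*

*(ii) If $\varepsilon\ge(k+5)(e^\mu-1)-(k+1)\mu$, then $\delta_k^*(\varepsilon)\le\delta_{k+1}(\varepsilon)$.*

Some threshold is necessary in (i). Taking $r=1$ gives $\delta_1^*(0)\ge\tanh(\mu/2)$, whereas $\delta_1(0)\sim\mu/e$ as $\mu\to0$.

## 3 Private Top-k Selection under Gumbel Mechanism

Let $h_1,\dots,h_m$ be queries of sensitivity $\Delta$, let $1\le k\le m$, and put $\mu=\Delta/\gamma$. The queries are *consistent* if, for each neighboring pair, the $m$ differences $h_i(\mathcal D')-h_i(\mathcal D)$ are all nonnegative or all nonpositive.

### 3.1 The Peeling and Oneshot Algorithms

**Algorithm 1 (Peeling; Algorithm 2 of Anonymous, n.d.).** For $j=1,\dots,k$, add fresh independent $\mathrm{Gum}(0,\gamma)$ noise to every remaining query. Output the smallest noisy value $y_j$ and its index $i_j$, and remove $i_j$.

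**Algorithm 2 (Oneshot).** Add independent $\mathrm{Gum}(0,\gamma)$ noise to every query once. Output the $k$ smallest noisy values in increasing order, with their indices.

**Lemma 1.** *Replacing each $y_j$ by $\gamma\log\sum_{l\le j}e^{y_l/\gamma}$ maps the output law of Algorithm 1 to that of Algorithm 2. This map is invertible, so the two algorithms have the same privacy.*

**Theorem 2.** *For consistent queries, both algorithms are $(k,\mu)$-GumDP and $(\varepsilon,\delta_k(\varepsilon))$-DP for every $\varepsilon\ge0$. For every $m\ge k$, the value $\delta_k(\varepsilon)$ is attained when all queries increase by $\Delta$.*

**Theorem 3.** *For arbitrary queries of sensitivity $\Delta$, both algorithms are $(\varepsilon,\delta_k^*(\varepsilon))$-DP for every $\varepsilon\ge0$. For every $\delta<\delta_k^*(\varepsilon)$, there are $m$ and queries of sensitivity $\Delta$ for which neither algorithm is $(\varepsilon,\delta)$-DP.*

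The proof treats all rounds together. It bounds the divergence by $\mathbb E\sum_nJ_n(p_n)$, where the functions $J_n$ sum to (4) and the random parameters satisfy $p_1\ge\dots\ge p_k$. Each $J_n$ is unimodal, and the modes are ordered in the opposite direction. A common value of the $p_n$ is therefore the worst case.

Theorems 1–3 immediately give the following improvement of (1).

**Corollary 1.** *For arbitrary queries of sensitivity $\Delta$ and $\varepsilon\ge(k+10)(e^\mu-1)-k\mu$, both algorithms are $(\varepsilon,\delta_k(\varepsilon))$-DP. This is optimal for every $m\ge k$.*

Now take a public loopless matroid of rank $k$ on $[m]$. Let Algorithm 1 remove all items spanned by its selections so far. Let Algorithm 2 output the minimum-weight basis for the noisy values, together with the noisy values of its elements. Spanning trees are one example.

**Corollary 2.** *Lemma 1, Theorem 2, Corollary 1 and the privacy guarantee of Theorem 3 hold for every such matroid.*

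### 3.2 Privacy-Utility Performance Comparison

By Theorem 3, a scale $\gamma$ gives $(\varepsilon,\delta)$-DP for all query families if and only if $\delta_k^*(\varepsilon)\le\delta$. No other worst-case analysis of these algorithms can justify less noise.

The condition in Corollary 1 is mild. Under $Q$, the privacy loss behind (2) has mean $k(e^\mu-1-\mu)$ and standard deviation $\sqrt k(e^\mu-1)$. The condition asks that $\varepsilon$ exceed the mean by $10/\sqrt k$ standard deviations. For $k=100$ and $\mu=0.02$, it holds for all $\varepsilon\ge0.23$.

To compare with (1), put $\mu=c/\sqrt k$ and let $k\to\infty$. By the central limit theorem, $\delta_k$ tends to the curve of $c$-Gaussian DP. The term $\delta_k^{\rm EM}$ must cover $k$ randomized responses with parameter $\mu/2$, whose curve tends to that of $(c/2)$-Gaussian DP. Under $c$-Gaussian DP, $\varepsilon\sim c\sqrt{2\log(1/\delta)}$ as $\delta\to0$. In this iterated limit, (1) therefore overstates $\varepsilon$ by a factor of at least $3/2$.

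## 4 Conclusion

We determined the worst-case privacy of Gumbel top-$k$ selection with released values, for both peeling and oneshot selection. Except at small $\varepsilon$, arbitrary queries cost exactly as much as $k$ Gumbel measurements of one query.

The constant 10 in Theorem 1 is not optimized. Below that threshold and for a fixed $m$, we only place the worst case between $\delta_k$ and $\delta_k^*$. Our optimality statements concern the privacy of these algorithms, and we do not claim that they are the most accurate private selection algorithms.

## References

Anonymous. Private top-k selection under Gumbel differential privacy guarantees. Manuscript under double-blind review, n.d.

Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773, 2019.

J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms. In *ICML*, 2020.

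J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84(1):3–37, 2022.

D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. In *NeurIPS*, 2019.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Q. Kuang, B. Gang, and Y. Xia. Gaussian differentially private e-values: Construction, threshold calibration, and multiple testing. arXiv:2605.29388, 2026.

R. Pagh, L. Retschmeier, H. Wu, and H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. *Proceedings of the ACM on Management of Data*, 3(2), 2025.

G. Qiao, W. J. Su, and L. Zhang. Oneshot differentially private top-k selection. In *ICML*, 2021.

A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

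L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:229–237, 1981.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

## A Proof of Theorem 1

Here and in Appendix D we use standard facts about the likelihood ratio order (Shaked & Shanthikumar, 2007, Section 1.C). The order is transitive, is preserved by conditioning on an interval, and implies the usual stochastic order. Translates of a log-concave density increase in this order. In particular, $\mathbb E[X\mid X+Y=y]$ is nondecreasing in $y$ when $Y$ has a log-concave density.

For $\rho\ne0$ and the piecewise smooth functions $\phi$ used below, differentiation and integration by parts give

$$\partial_\rho\mathbb E\phi(y+\rho G_k)=k\,\mathbb E\phi'(y+\rho G_{k+1}),\qquad \mathbb E\phi(y+\rho G_k)=\mathbb E(\phi-\rho\phi')(y+\rho G_{k+1}).\tag{5}$$

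Let $\Sigma_j$ be a sum of $j$ independent signs, each equal to $+1$ with probability $p$. Put $\rho=q-p$ and $S=\Sigma_k+\rho G_k$. Steps 1–4 prove that, for all $p\in[0,1]$,

$$\mathbb E(S-x)_+\le\mathbb E(G_l-l-x)_+\quad\text{if } l=k,\ x\ge10,\ \text{ or if } l=k+1,\ x\ge4.\tag{6}$$

Step 5 deduces the theorem.

**Step 1: derivatives in $p$.** Let $\xi$ be uniform on $[-1,1]$, and put $L(p)=\mathbb E(S-x)_+$ and $\tilde L(p)=\mathbb E(S+\xi-x)_+$. Both are continuous, so we may exclude $p\in\{0,\frac12,1\}$ when differentiating. Let $g$ and $g_0$ be the densities of $Z=\Sigma_{k-1}+\rho G_{k+1}$ and $\Sigma_{k-1}+\rho G_k$. Define

$$\psi(u)=\tfrac12(1-u^2)_+,\qquad \tilde\psi(u)=\mathbb E\psi(u+\xi)=\tfrac1{12}(2-|u|)_+^2(1+|u|),\qquad\chi(u)=\tfrac14(1-|u|)_+^2.$$

With $\phi=(\cdot-x)_+$, differentiating the binomial weights and using (5) gives

$$L'=k\,\mathbb E[(\phi-\phi')(Z+1)-(\phi+\phi')(Z-1)]=k\int_{-1}^1u\,g(x+u)\,du=k\int\psi(u)g'(x+u)\,du.$$

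Averaging over $\xi$,

$$\tilde L'=k\int\tilde\psi(u)g'(x+u)\,du=\frac k2\int\psi(u)[g(x+u+1)-g(x+u-1)]\,du.\tag{7}$$

Since $\mathbb E(u+\xi)_+-u_+=\chi(u)$, we also have

$$\tilde L-L=\int[p\chi(u+1)+q\chi(u-1)]\,g_0(x+u)\,du\ge0.\tag{8}$$

**Step 2: $g(y+1)\le g(y-1)$ for $y\ge3$.** Let $f_l$ be the density of $\Sigma_k+\rho G_l$. Then $f_{l-1}=f_l+\rho f_l'$ and $f_{k+1}(y)=pg(y-1)+qg(y+1)$. On the half-line where $f_{k+1}>0$, put

$$\vartheta(y)=\frac{g(y-1)-g(y+1)}{g(y-1)+g(y+1)},$$

and let $\mathbb E_y$ denote expectation given $\Sigma_k+\rho G_{k+1}=y$. Exchangeability of the signs gives $\mathbb E_y\Sigma_k=k(\vartheta-\rho)/(1-\rho\vartheta)$. Hence $\vartheta$ is nondecreasing, and

$$y=k\,\frac{\vartheta(y)-\rho}{1-\rho\vartheta(y)}+\rho\,\mathbb E_yG_{k+1}.\tag{9}$$

First let $\rho<0$ and suppose $g(y+1)>g(y-1)$. Then $\vartheta<0$ on $(-\infty,y]$, so $f_{k+1}(y)>f_{k+1}(y-2)$. Choose a non-integer $y'\in(y-2,y)$ with $f_{k+1}'(y')>0$. There $\mathbb E_{y'}[k/G_{k+1}]=f_k(y')/f_{k+1}(y')<1$, so Jensen's inequality gives $\mathbb E_{y'}G_{k+1}>k$. Now (9) gives $y'<0$, and hence $y<2$.

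Next let $\rho>0$. We claim that, for $y>2$ and $0\le z<1/\rho$,

$$g(y-1)\le e^{2z}g(y+1)\quad\Longrightarrow\quad y-2<\frac{kz+\rho}{1-\rho z}.\tag{10}$$

By monotonicity of $\vartheta$, the hypothesis also holds at every point below $y$. The density $f_{k+2}$ is the convolution of $g$ with a law on $[-1,\infty)$, so $f_{k+2}(y-2)\le e^{2z}f_{k+2}(y)$. Thus some $y'\in(y-2,y)$ has $(\log f_{k+2})'(y')\ge-z$. At that point,

$$\mathbb E_{y'}G_{k+1}=\frac{(k+1)f_{k+2}(y')}{f_{k+1}(y')}\le\frac{k+1}{1-\rho z},\qquad\vartheta(y')\le\tanh z\le z.$$

Substituting in (9) proves (10). Taking $z=0$ completes the step.

By (7), $\tilde L$ is therefore nonincreasing on $[0,1]$ when $x\ge4$. Consequently $L(p)\le\tilde L(0)=\mathbb E(G_k-k+\xi-x)_+$. Moreover, $\mathbb E(\xi-t)_+\le\mathbb E(G_1-1-t)_+$ for all $t$. For $|t|\le1$ this reads $(1-t)^2/4\le e^{-1-t}$, and otherwise it is immediate. This proves (6) for $l=k+1$.

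**Step 3: a decay rate for $p\le1/5$.** Here $\rho\ge3/5$. Put $W=-kg'/g_0$. Since $g_0=g+\rho g'$,

$$\mathbb E[G_k\mid\Sigma_{k-1}+\rho G_k=y]=\frac{kg(y)}{g_0(y)}=k+\rho W(y),\qquad-\frac{g'}g=\frac W{k+\rho W}.\tag{11}$$

We show that $W(y)\ge5/2$ for $y\ge8$. If $k=1$, then $W(y)=(y-\rho)/\rho^2\ge7$.

Let $k\ge2$, and suppose that $W(y)<5/2$ at some $y\ge8$. The conditional mean of $\Sigma_{k-1}$ is $y-k\rho-\rho^2W(y)$, and it is nondecreasing. Hence $W(y+v)\le5/2+v/\rho^2$ for $v\ge0$. Put $\bar W=5/2+\rho^{-2}$ and $z=\bar W/(k+\rho\bar W)$. The map $W\mapsto W/(k+\rho W)$ is increasing and concave, so integrating (11) over $[y,y+2]$ gives $g(y)\le e^{2z}g(y+2)$. Then (10), applied at $y+1$, gives

$$y<1+\rho+(1+\rho^2/k)\bar W\le4+\rho+\tfrac54\rho^2+\rho^{-2}<8.$$

The last inequality holds at $\rho=3/5$ and at $\rho=1$, and between them by convexity. This is a contradiction.

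**Step 4: interpolation.** Let $x\ge10$, $p\le1/5$, $\lambda=5p$ and $c=k/(k+5\rho/2)$. By Step 3 and (11), on $[x-2,\infty)$ the function $g$ is decreasing, $g_0\le cg$, and $-kg'\ge\frac52cg$. Therefore (8) gives

$$\begin{aligned}5(\tilde L-L)&\le c\int\big\{5(1-\lambda)\chi(u-1)+\lambda[\chi(u+1)+4\chi(u-1)]\big\}g(x+u)\,du\\&\le c\int\big\{5(1-\lambda)\chi(u)+\lambda[\chi(u+1)+3\chi(u)+\chi(u-1)]\big\}g(x+u)\,du\\&\le\tfrac52c\int\{(1-\lambda)\psi(u)+\lambda\tilde\psi(u)\}\,g(x+u)\,du\\&\le-(1-\lambda)L'-\lambda\tilde L'.\end{aligned}$$

The second line moves mass to the left. The third uses $\chi\le\psi/2$ and

$$\chi(u+1)+3\chi(u)+\chi(u-1)\le\tfrac52\tilde\psi(u).$$

Both sides of this last inequality are even, and it is immediate for $u\ge1$. On $[0,1]$, the left side is convex with endpoint values $\frac34,\frac14$, and the right side is concave with endpoint values $\frac56,\frac5{12}$.

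Now take $\lambda=\min\{5p,1\}$. By the display above and Step 2, the function $(1-\lambda)L+\lambda\tilde L$ is nonincreasing on $[0,1]$. It dominates $L$ and equals $L(0)=\mathbb E(G_k-k-x)_+$ at $p=0$. This proves (6) for $l=k$.

**Step 5: integration.** Take $l=k$ for (i) and $l=k+1$ for (ii). Put $t=(l\mu+\varepsilon)/(1-a)$ and $x(s)=te^{-s}-l$. By the hypothesis on $\varepsilon$, (6) applies at $x(s)$ for all $s\in[0,\mu]$. Also $\int_0^\mu x(s)\,ds=\varepsilon$.

Fix $p$ and an event $E$, and let $u(s)=P_{p,s}(E)$. By (3), the score in $s$ is $2N-k+(qe^{-s}-pe^s)G$. Under $P_{p,s}$ it has the law of $S$ with parameter $pe^s/(qe^{-s}+pe^s)$. Since $u'$ is the expectation of the score times $1_E$, (6) gives

$$u'\le xu+\mathbb E(G_l-l-x)_+ .$$

The function $v(s)=\bar F_l(te^{-s})$ satisfies this relation with equality, because $v'=\mathbb E[(G_l-l)1\{G_l-l>x\}]$. Hence $(u-v)'\le x(u-v)$, and so $u(\mu)-v(\mu)\le e^\varepsilon(u(0)-v(0))$. By (2), $u(\mu)-e^\varepsilon u(0)\le\delta_l(\varepsilon)$. Taking the supremum over $E$ and $p$ proves the theorem. ∎

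## B Proof of Lemma 1

The argument is the classical representation of exponential order statistics by their spacings (Rényi, 1953), with unequal rates. The map $y\mapsto e^{y/\gamma}$ turns the noisy value of query $i$ into an exponential clock of rate $w_i=e^{-h_i(\mathcal D)/\gamma}$. Write $w(C)=\sum_{i\in C}w_i$.

Associate with $(i_1,\dots,i_k)$ the blocks $C_j=\{i_j\}$ for $j<k$ and $C_k=[m]\setminus\{i_1,\dots,i_{k-1}\}$. They have two immediate properties.

**(P1)** For $t_1<\dots<t_k$, Algorithm 2 reports $(i_j,t_j)_{j\le k}$ exactly when, for every $j$, the first ring in $C_j$ is that of $i_j$ at time $t_j$. Every other choice of the $i_j\in C_j$ gives the same blocks.

**(P2)** Give an item of $C_j$ an additional ring at time $s$, and count only the earliest ring of each item. If $s>t_j$, the report is unchanged. If $s<t_j$, the new ring replaces $(i_j,t_j)$, and the other reported rings remain.

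By (P1), the oneshot density is $\prod_jw_{i_j}e^{-w(C_j)t_j}$. With $\tau_j=e^{y_j/\gamma}$, the peeling density is

$$\prod_jw_{i_j}\exp\{-w(C_j\cup\dots\cup C_k)\tau_j\}.\tag{12}$$

The substitution $t_j=\tau_1+\dots+\tau_j$ has Jacobian 1 and identifies the two densities. ∎

## C Proof of Theorem 2

Label a neighboring pair so that $h_i(\mathcal D')\ge h_i(\mathcal D)$ for all $i$. The rates under $\mathcal D'$ satisfy $w_i'\in[aw_i,w_i]$. We can therefore write $w_i=u_i+v_i$ and $w_i'=au_i+v_i$ with $u_i,v_i\ge0$.

Given independent exponential variables $E_1,\dots,E_k$ of rate $\alpha\in\{1,a\}$, simulate round $j$ as follows. Let $U,V$ be the sums of $u_i,v_i$ over the remaining items. If $U>0$, choose a remaining item with probabilities $u_i/U$ and let it ring at time $E_j/U$. Also give each remaining item an independent clock of rate $v_i$, and report the first ring.

The report $(i,\tau)$ has density $(\alpha u_i+v_i)e^{-(\alpha U+V)\tau}$. The two output laws are thus a common post-processing of $(\log E_j)_j$, whose law is $P$ or $Q$ of Definition 1. This proves $(k,\mu)$-GumDP.

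For the $(\varepsilon,\delta)$ statement, we need $H_\varepsilon(P\|Q)\le H_\varepsilon(Q\|P)$. Under $P$, the log likelihood ratio is distributed as $(1-a)G_k-k\mu$. Let $\varphi(y)$ be its density multiplied by $e^{y/2}$. Then

$$H_\varepsilon(Q\|P)-H_\varepsilon(P\|Q)=2e^{\varepsilon/2}\int_\varepsilon^\infty\sinh\frac{y-\varepsilon}2\,[\varphi(y)-\varphi(-y)]\,dy.$$

On $[0,k\mu)$, the function $\log(\varphi(y)/\varphi(-y))$ is $2(k-1)\operatorname{artanh}(y/(k\mu))$ plus a multiple of $y$. It is convex and vanishes at 0. Beyond $k\mu$, we have $\varphi(-y)=0$. So the bracket changes sign at most once, from negative to positive.

The integral vanishes at $\varepsilon=0$, where both divergences equal the total variation distance. The ratio $(\sinh\frac{y-\varepsilon}2)_+/\sinh\frac y2$ is nondecreasing in $y>0$. Hence the integral is nonnegative for every $\varepsilon\ge0$.

Finally, suppose that all queries increase by $\Delta$. By (12), the statistics $w(C_j\cup\dots\cup C_k)\tau_j$ are independent exponentials, of rate 1 under $\mathcal D$ and rate $a$ under $\mathcal D'$. So $\delta_k(\varepsilon)$ is attained. ∎

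## D Proof of Theorem 3

Fix an ordered neighboring pair. The output law is continuous in total variation as a function of the query values, so we may assume $aw_i<w_i'<bw_i$ for all $i$. Write

$$w_i=u_i+v_i,\qquad w_i'=au_i+bv_i,\qquad u_i,v_i>0.$$

Realize the clock of item $i$ as the minimum of a slow and a fast clock. Their rates are $(u_i,v_i)$ under $\mathcal D$ and $(au_i,bv_i)$ under $\mathcal D'$. Let Algorithm 2 also reveal the type of each reported ring. It suffices to bound the divergence $H$ of this larger output.

Let $N$ count the fast reported rings, and put

$$U_j=u(C_j),\qquad V_j=v(C_j),\qquad X=\sum_jU_jt_j,\qquad Y=\sum_jV_jt_j.$$

By (P1), the likelihood ratio is $\exp\{\mu(2N-k)+(1-a)X+(1-b)Y\}$.

Let $\mathbb P_\theta$ be the law with rates $(u_i,\theta v_i)$, so that $\mathbb P_1$ corresponds to $\mathcal D$. Summing over the types and the choices $i_j\in C_j$, the joint density of the blocks, the times and the event $N=n$ is

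$$\theta^nc_ne^{-X-\theta Y},\qquad c_n=[z^n]\prod_j(U_j+zV_j),\tag{13}$$

where $[z^n]$ extracts a coefficient.

**Step 1: a Chebyshev-type association inequality.** Define

$$d_n=\sum_jt_jU_jV_j\,[z^{n-1}]\prod_{l\ne j}(U_l+zV_l),$$

so that $d_0=d_{k+1}=0$. Let $\pi_j$ be the probability that ring $j$ is fast, given the blocks, the times and $N=n$. Then

$$d_n=c_n\sum_j\pi_jU_jt_j,\qquad d_{n+1}=c_n\sum_j(1-\pi_j)V_jt_j,$$

$$c_n(\pi_j-\pi_l)=(V_jU_l-V_lU_j)\,[z^{n-1}]\prod_{i\ne j,l}(U_i+zV_i).$$

It follows that

$$c_n-\frac{d_n}X-\frac{d_{n+1}}Y=\frac{c_n}{XY}\sum_{j<l}(\pi_j-\pi_l)(V_jU_l-V_lU_j)\,t_jt_l\ge0,\tag{14}$$

with equality for $n=0$ and $n=k$.

**Step 2: polar coordinates.** Put $R=X+Y$ and $p=Y/R$. Summation over the blocks and integration over the times factor as $d\omega\,R^{k-1}dR/(k-1)!$. Here $d\omega$ is a finite measure on the configurations with $R=1$. On these configurations, $X=q$ and $Y=p$, and $p$ stays in a compact subset of $(0,1)$.

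Let $\nu_n$ for $0\le n\le k$ and $\lambda_n$ for $1\le n\le k$ be the images under $p$ of

$$\frac{c_n\,d\omega}{\beta_{k,n}(p)}\qquad\text{and}\qquad\frac{d_n\,d\omega}{pq\,\beta_{k-1,n-1}(p)},$$

respectively, and set $\lambda_0=\lambda_{k+1}=0$. Dividing (14) by $\beta_{k,n}(p)$ shows that

$$\sigma_n:=\nu_n-\tfrac nk\lambda_n-\tfrac{k-n}k\lambda_{n+1}\ge0,\qquad\sigma_0=\sigma_k=0.\tag{15}$$

Let $D_n(p)$ be the $n$th summand of (4), and put $p_\theta=p\theta/(q+p\theta)$. Integrating out $R$ with the density (13) gives

$$H=\sum_{n=0}^k\int D_n\,d\nu_n,\qquad\mathbb P_\theta(N=n)=\int\beta_{k,n}(p_\theta)\,d\nu_n.\tag{16}$$

**Step 3: the $\lambda_n$ are stochastically decreasing probability measures.** We use a pivotality argument in the style of Russo (1981). Pass from $\theta$ to $\theta+\eta$ by adding independent fast clocks of rates $\eta v_i$. Added rings after $t_k$ have no effect. Two added rings before $t_k$ have probability $O(\eta^2)$, since $\mathbb E_\theta t_k^2<\infty$. By (P2), a single added ring in $C_j$ raises $N$ by one if it precedes $t_j$ and ring $j$ was slow. Otherwise it leaves $N$ unchanged. Hence, for $1\le n\le k$,

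$$\partial_\theta\mathbb P_\theta(N\ge n)=\mathbb E_\theta\Big[1\{N=n-1\}\sum_{j\text{ slow}}V_jt_j\Big]=\int\frac{k\theta^{n-1}d_n}{(q+p\theta)^{k+1}}\,d\omega=\int\partial_\theta\bar\beta_n(p_\theta)\,d\lambda_n,$$

where $\bar\beta_n=\sum_{i\ge n}\beta_{k,i}$. Since $\mathbb P_\theta(N=0)\to1$ as $\theta\to0$, integration gives

$$\mathbb P_\theta(N\ge n)=\int\bar\beta_n(p_\theta)\,d\lambda_n.\tag{17}$$

Letting $\theta\to\infty$ shows that $\lambda_n$ has total mass 1.

Fix $1\le n<k$, and put $\Lambda_n(p)=\lambda_n((p,1))$ and $\zeta=\frac{k-n}k\bar\beta_n+\frac nk\bar\beta_{n+1}$. Then $\zeta'(p)=n(k-n)\beta_{k,n}(p)/(kpq)$ and $\partial_pp_\theta=p_\theta(1-p_\theta)/(pq)$. By (15)–(17),

$$\int\beta_{k,n}(p_\theta)\,d\sigma_n=\int\zeta(p_\theta)\,d(\lambda_n-\lambda_{n+1})=\int_0^1\beta_{k,n}(p_\theta)\,\frac{n(k-n)}{kpq}(\Lambda_n-\Lambda_{n+1})\,dp.$$

We have $\beta_{k,n}(p_\theta)=\theta^n\beta_{k,n}(p)(1+(\theta-1)p)^{-k}$. Divide by $\theta^n$ and differentiate repeatedly at $\theta=1$. The measures on the far left and far right then give equal integrals to $\beta_{k,n}(p)p^j$ for every $j\ge0$. Both are finite signed measures with compact support in $(0,1)$, so they coincide:

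$$d\sigma_n=\frac{n(k-n)}{kpq}(\Lambda_n-\Lambda_{n+1})\,dp.\tag{18}$$

Since $\sigma_n\ge0$, we obtain $\Lambda_n\ge\Lambda_{n+1}$. The quantile coupling gives random variables $p_1\ge\dots\ge p_k$ with $p_n\sim\lambda_n$.

**Step 4: decomposition of the divergence.** For $1\le n\le k$, define

$$J_n=\tfrac nkD_n+A_n+\tfrac{k-n+1}kD_{n-1}-A_{n-1},\qquad A_n(p)=\int_0^p\frac{n(k-n)D_n(s)}{ks(1-s)}\,ds,$$

with $A_0=A_k=0$. These functions are continuous on $[0,1]$. Substituting (15) and (18) in (16) gives the first identity below, and telescoping gives the second:

$$H=\mathbb E\sum_{n=1}^kJ_n(p_n),\qquad\sum_{n=1}^kJ_n(p)=\delta_{k,p}(\varepsilon).\tag{19}$$

Let $\Phi(y)=(e^y-e^\varepsilon)_+$ and $Z=Z_{n,p}=\mu(2n-k-1)+(1-r)G_{k+1}$. Except at the single $p$ with $r=1$, (5) and $dr/dp=b-a$ give

$$\big(\tfrac nkD_n+A_n\big)'=k\beta_{k-1,n-1}\,\mathbb E[\Phi-(1-a)\Phi'](Z+\mu),$$

$$\big(\tfrac{k-n+1}kD_{n-1}-A_{n-1}\big)'=-k\beta_{k-1,n-1}\,\mathbb E[\Phi-(1-b)\Phi'](Z-\mu).$$

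Since $[\Phi-(1-c)\Phi'](y)=(ce^y-e^\varepsilon)1\{y>\varepsilon\}$ for any constant $c$, their sum is

$$J_n'(p)=k\beta_{k-1,n-1}(p)\,\mathbb E\big[(e^{Z}-e^\varepsilon)1\{|Z-\varepsilon|<\mu\}\big].\tag{20}$$

**Step 5: a common parameter is worst.** The law of $c+\varrho G_{k+1}$ increases in likelihood ratio order with $c$, by log-concavity. It also increases with $\varrho\ne0$. Indeed, for $\varrho<\varrho'$ of equal sign the density ratio is proportional to $e^{y(1/\varrho-1/\varrho')}$, and for opposite signs the supports are ordered.

Thus $Z_{n,p}$ increases in this order as $n$ increases or $p$ decreases. Condition on $|Z-\varepsilon|<\mu$ and note that $e^Z-e^\varepsilon$ is increasing in $Z$. Then (20) shows that

$$i\le n,\quad p'\le p,\quad J_i'(p)>0\quad\Longrightarrow\quad J_n'(p')\ge0.$$

Let $p_n^*=\sup\{p:J_i'(p)>0\text{ for some }i\le n\}$, with $\sup\emptyset=0$. Then $p_1^*\le\dots\le p_k^*$. Each $J_n$ is nondecreasing on $[0,p_n^*]$ and nonincreasing on $[p_n^*,1]$.

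Fix any $p_1\ge\dots\ge p_k$, and let $I_n$ be the closed interval with endpoints $p_n$ and $p_n^*$. For $i<n$, we have $p_i\ge p_n$ and $p_i^*\le p_n^*$, so neither of $I_i,I_n$ lies strictly to the left of the other. The intervals intersect pairwise, and hence have a common point $p$. By unimodality, $J_n(p_n)\le J_n(p)$ for every $n$. So $\sum_nJ_n(p_n)\le\delta_{k,p}(\varepsilon)\le\delta_k^*(\varepsilon)$, and (19) gives $H\le\delta_k^*(\varepsilon)$.

**Step 6: tightness.** Fix $p\in(0,1)$ and a neighboring pair. Take $M$ queries with $w_i=q/M$ that increase by $\Delta$, and $M$ queries with $w_i=p/M$ that decrease by $\Delta$. Queries depending only on the changed record realize these values with sensitivity $\Delta$.

From the output of Algorithm 1, keep only the times $\tau_j$ and the group of each $i_j$. By (12), as $M\to\infty$ their densities converge pointwise to those of $P_{p,0}$ under $\mathcal D$ and $P_{p,\mu}$ under $\mathcal D'$. Scheffé's lemma gives convergence in total variation, so the divergence of this post-processing tends to $\delta_{k,p}(\varepsilon)$. By continuity in $p$, the supremum of these limits is $\delta_k^*(\varepsilon)$. ∎

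## E Proof of Corollary 2

Algorithm 2 is now the greedy algorithm run on the clocks. Let $F_j$ be the span of $i_1,\dots,i_j$, with $F_0=\emptyset$, and put $C_j=F_j\setminus F_{j-1}$. The items available in round $j$ are again $C_j\cup\dots\cup C_k$. Appendices B and C and Steps 1–5 of Appendix D use only this fact, (P1) and (P2).

Property (P1) follows from the greedy rule, since every element of $C_j$ spans $F_j$ together with $F_{j-1}$. It also gives the case $s>t_j$ of (P2).

Suppose that $i\in C_j$ receives a ring at time $s<t_j$. The set $\{i_1,\dots,i_{j-1},i\}$ is independent, and every original ring before $t_l$ belongs to $F_{l-1}$. The greedy algorithm therefore first selects exactly these $j$ items, in the order of their times. Their span is $F_j$, so it continues with $i_{j+1},\dots,i_k$. This proves (P2). ∎
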